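# Rewiring the Two-Radius Problem: Tight Two-Layer Memory Bounds at Small Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Neural Networks (MPNNs) can suffer from oversquashing even when information travels only two hops. Mishayev et al. showed this with the Two-Radius problem, in which $n$ labels pass from sources to targets through $k$ indistinguishable central nodes. They proved that each central node needs $\Omega(n\log n)$ bits, whatever the value of $k$. Making the central nodes distinguishable saves a factor of $k$.

We ask how much can be saved by also choosing the graph, while keeping two layers and average degree $k$ at the sources and targets. The graph is fixed before the input, nodes have positional encodings, and the aggregation and update functions are unrestricted. For $k\le\frac13\sqrt{\log_2 n}$, the least memory that solves a random instance with probability at least $1/2$ is
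$$\Theta\!\left(\frac{n\log n}{\binom{2k}{k}}\right)\text{ bits per node.}$$
The upper bound adapts a coded caching scheme. The lower bound covers every such graph and every two-layer MPNN. Networks that only forward labels save a factor of $O(k^2)$.

For $\log_2^2n\le k\le n$, we construct two-layer networks that solve every instance with $n\,2^{-\Omega(\sqrt{\log n\log k})}$ bits per node. We prove that this exponent is optimal, up to a constant, among one-shot XOR schemes. Whether general MPNNs can do better in this range remains open.

## 1 Introduction

An MPNN compresses the neighborhood of each node into a feature vector of fixed size. When a task needs more information than these vectors can carry, the network suffers from *oversquashing* [2]. A standard response is to rewire the graph or to add virtual nodes, while keeping the number of edges small.

Mishayev, Sverdlov, Amir and Dym [1] isolated this effect with the *Two-Radius problem*. Each of $n$ sources holds an identifier and a label, and each of $n$ targets must output the label of the source that shares its identifier. Their graph $\mathcal G_{n,k}$ joins all sources and targets to $k$ central nodes. Two layers suffice, but every central node needs $\Omega(n\log n)$ bits, for any $k$. The proof uses the fact that the central nodes are indistinguishable. With $k$ separately addressable central states, the requirement becomes $\Theta(n\log n/k)$ bits [3].

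Both results concern one way of spending $2kn$ edges. Our goal is to find the best way for a two-layer network. We allow positional encodings, arbitrary aggregation functions, and any input-independent graph in which sources and targets have average degree at most $k$.

For $k\le\frac13\sqrt{\log_2 n}$ and random instances, the savings over $n\log n$ bits are as follows.

| Graph and network | Best saving |
|---|---|
| $\mathcal G_{n,k}$, indistinguishable central nodes [1] | $\Theta(1)$ |
| $\mathcal G_{n,k}$, distinguishable central nodes [3] | $\Theta(k)$ |
| Any graph, forwarding only (Theorem 1) | $\Theta(k^2)$ |
| Any graph, any two-layer MPNN (Theorem 2) | $\Theta(4^k/\sqrt k)$ |

Thus, at two layers, the $\Omega(n\log n)$ bound of [1] extends to every graph of bounded average degree at the sources and targets, with no symmetry assumption. Its independence of $k$ does not extend. On the best graph, each additional edge per source and target divides the memory by about four.

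We then consider degrees $\log_2^2 n\le k\le n$. Theorem 3 gives a two-layer network that is correct on every instance and saves a factor $2^{\Omega(\sqrt{\log n\log k})}$. With $O(n^{1+\varepsilon})$ edges it uses $n^{1-\Omega(\sqrt\varepsilon)}$ bits per node, whereas forwarding needs $\Omega(n^{1-2\varepsilon})$ labels per node. Theorem 4 shows that this saving is the best possible, up to the constant in the exponent, for one-shot XOR schemes. Both of our constructions belong to this class.

### 1.1 Related Work

**Oversquashing and rewiring.** Rewiring methods have been based on curvature [4], effective resistance [5], and expanders with virtual nodes [6]. These methods choose edges without looking at node features, as we do. Loukas [7] obtained depth–width bounds for MPNNs from distributed computing. For the Two-Radius problem, Marcoccia [3] proved that $M$ addressable memory rows need $\log_2(n!)/M$ bits each, and gave a construction of matching order. The total memory in our networks is still $\Omega(n\log n)$. The saving comes from spreading it over many nodes, of which each target reads only $k$.

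**Coded caching.** Maddah-Ali and Niesen [8] showed that one XOR can serve many receivers that hold suitable side information. Our first construction adapts the multi-access scheme of Muralidhar, Katyal and Rajan [9], whose subset design also appears in [10]. The binomial gain comes from these works. In our setting, a target does not know what the other targets request, and the construction must supply this information as well.

The closest lower bounds are due to Brunero and Elia. They proved that the scheme of [9] is optimal on its own topology under uncoded placement [11], and obtained related bounds for distributed computing [12]. Both papers ask which topology is best. Theorem 2 answers the corresponding question for two-layer message passing at small degree. Its lower bound assumes no particular topology, no designated broadcast node, and no restriction on what nodes store. It uses the acyclic-set argument of index coding [13] and the classical random-order proof of Bollobás's set-pair inequality [14]. The new step is to find, in an arbitrary graph, a set of nodes that plays the role of the broadcast link, at only a constant-factor loss.

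**Induced matchings and switching networks.** Our second construction swaps coordinates along the words of a linear code. This idea is due to Alon, Moitra and Sudakov [15], whose graphs were applied to caching in [16]. We realize the required side information with few edges per terminal, and make the scheme correct on every input. Theorem 1 is an elementary analogue of the $n^{3/2}$ lower bound for depth-two switching networks [17], and serves as a baseline.

### 1.2 Notation and Preliminaries

Logarithms are in base two, $[n]=\{1,\dots,n\}$, and $k$ is a positive integer. All implied constants are absolute, and $n$ is sufficiently large throughout.

A *rewiring* is a finite simple graph whose node set is a disjoint union $V=S\cup C\cup T$ of $n$ sources, any number of central nodes, and $n$ targets. Sources and targets are called *terminals*. Any two nodes may be adjacent. We write $N[v]$ for the set consisting of $v$ and its neighbors. A rewiring has *budget* $k$ if the average degree of its terminals is at most $k$, that is,
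$$\sum_{v\in S\cup T}|N[v]|\le 2(k+1)n. \tag{1}$$
The graph $\mathcal G_{n,k}$ has budget $k$. In our constructions every edge joins a terminal to a central node, so there are at most $2kn$ edges.

An *instance* consists of three bijections onto $[n]$: the source identifiers $\iota_s$, the target identifiers $\iota_t$, and the source labels $\ell_s$. A pair $(s,t)\in S\times T$ is *matched* if $\iota_s=\iota_t$. In a *random instance*, the three bijections are independent and uniform. The rewiring is chosen before the instance.

The input feature $h_v^0$ contains the role of $v$, its identifier and label when it has them, and a positional encoding. The positional encoding is a unique *name* that does not depend on the instance. As in [1], an MPNN computes
$$h_v^{j+1}=\phi_j\big(h_v^j,\ \psi_j(\{\!\{h_u^j: u\text{ adjacent to }v\}\!\})\big),$$
where $\phi_j$ and $\psi_j$ are arbitrary functions.

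A two-layer MPNN *solves* an instance if $h_t^2=\ell_s$ for every matched pair. It has *memory* $B$ if every hidden feature $h_v^1$ consists of $B$ bits. For $d$-dimensional features in $b$-bit arithmetic, $B=bd$. As in [1], the workspace used inside $\phi_j$ and $\psi_j$ is not counted.

Let $B^*(n,k)$ be the least memory of a two-layer MPNN that, on some rewiring of budget $k$, solves a random instance with probability at least $1/2$.

## 2 Rewiring: Forwarding and Coding

We begin with networks that only select and copy labels. Fix the identifiers. A *forwarding scheme of load $w$* lets each node $v$ store the labels of at most $w$ sources in $N[v]$, so that every target $t$ finds the label it needs at a node of $N[t]$. The choices may depend on all the identifiers.

**Theorem 1.** *If a rewiring of budget $k$ admits a forwarding scheme of load $w$ for at least half of the identifier assignments, then $w\ge n/(4(k+1)^2)$.*

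*Proof.* Let $a_v=|N[v]\cap S|$ and $b_v=|N[v]\cap T|$. Node $v$ serves at most $w$ matched pairs, and the expected number of matched pairs inside $N[v]$ is $a_vb_v/n$. By (1),
$$\frac n2\le\sum_v\min\Big\{w,\frac{a_vb_v}{n}\Big\}\le\sqrt{\frac wn}\sum_v\frac{a_v+b_v}{2}\le\sqrt{\frac wn}\,(k+1)n.\qquad\square$$

Conversely, split the sources and the targets into $k$ nearly equal groups each, and give every pair of a source group and a target group its own central node. By standard concentration, this has load $O(n/k^2+\log n)$ with high probability.

Coding offers a different saving. Suppose that one label must travel from a neighbor of a central node $i$ to a neighbor of a central node $j$, and a second label must travel in the opposite direction. If $i$ and $j$ store what they see, then each of the two targets can read the label that it does *not* want. A global node can then serve both by storing the XOR of the two labels. The next theorem determines how far this can be taken at small degree.

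**Theorem 2.**

*(a) If $k\le\frac13\sqrt{\log n}$, there is a rewiring with all terminal degrees at most $k$, and a two-layer MPNN with memory $O\big(n\log n/\binom{2k}{k}\big)$, that solves a random instance with probability at least $1-2^{-n^{1/3}}$.*

*(b) If $k\le\frac13\log n$, then $B^*(n,k)=\Omega\big(n\log n/\binom{2k}{k}\big)$.*

*In particular, $B^*(n,k)=\Theta\big(n\log n/\binom{2k}{k}\big)$ for $k\le\frac13\sqrt{\log n}$.*

Both proofs use $\gamma(r)=\binom{r}{\lfloor r/2\rfloor}$. The ratio $\gamma(r+1)/\gamma(r)$ equals $1$ for $r=0$ and lies in $[3/2,2]$ for $r\ge1$. Hence
$$\gamma(r+1)\le2\gamma(r),\qquad \gamma(r)\ge(3/2)^{j-1}\gamma(r-j)\quad(0\le j\le r). \tag{2}$$

### 2.1 An Exponential Saving

*Proof of Theorem 2(a).* For $k=1$, a single central node stores the whole instance. For $k\ge2$, put
$$R=\binom{2k-3}{k-2},\qquad K=2kR.$$
By (2), $R\ge\frac18\binom{2k}{k}$. It therefore suffices to achieve memory $O(n\log n/R)$.

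**The graph.** There are $K$ *local* nodes, indexed by $[K]$, and one *global* node. Each source receives a *type* $X\subseteq[K]$ of size $k-2$, and each target receives a type $Y\subseteq[K]$ of size $k-1$. A terminal is adjacent to the global node and to the local nodes in its type.

Since $K\le2^{3k}$, the number of type pairs $(X,Y)$ is
$$M=\binom K{k-2}\binom K{k-1}\le2^{6k^2}\le n^{2/3}.$$
Assign the types as evenly as possible, so that each is used at most twice as often as the average on its side. Every local node then has at most $4kn/K=2n/R$ neighbors.

**The first layer.** The *record* of a terminal consists of its name, role, identifier and label. It takes $O(\log n)$ bits and determines the terminal's type. Each terminal keeps its record. Each central node keeps its name, and each local node also stores the records of all its neighbors.

The global node sees the whole instance. For every type pair $(X,Y)$, it forms the list $L(X,Y)$ of the entries $(\iota_s,\ell_s)$, taken over matched pairs with source type $X$ and target type $Y$. The list is sorted by identifier, written in fixed-length binary, and padded with zero entries to length $\lambda=\lceil22n/M\rceil$.

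We check that the lists fit. If there are $u$ sources of type $X$ and $u'$ targets of type $Y$, then $uu'/n\le4n/M$. The probability of at least $\lambda$ matched pairs between them is at most
$$\binom u\lambda\Big(\frac{u'}n\Big)^\lambda\le\Big(\frac{4en}{M\lambda}\Big)^\lambda\le2^{-\lambda}.$$
So all lists fit, except with probability at most $M2^{-\lambda}\le2^{-n^{1/3}}$.

For each $U\subseteq[K]$ of size $2k-3$, the global node stores
$$W_U=\bigoplus_{X\subseteq U,\ |X|=k-2}L(X,U\setminus X).$$
Each $U$ accounts for $R$ type pairs, and different sets $U$ account for different pairs. There are therefore at most $M/R$ such sets. The global node uses $(M/R)\lambda\cdot O(\log n)=O(n\log n/R)$ bits, and the same bound holds for all other nodes.

**The second layer.** A target of type $Y$ obtains the records of all terminals whose type meets $Y$. If its source is among them, it is done. Otherwise its source has a type disjoint from $Y$. It suffices to show that the target can recover $L(X,Y)$ for every source type $X$ disjoint from $Y$.

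Let $U=X\cup Y$, and let $L(X',Y')$ be any other term of $W_U$. The set $X'$ meets $Y$, because $X'\subseteq U$, $|X'|=|X|$ and $X'\ne X$. The set $Y'$ also meets $Y$, because $Y'\subseteq U$ and $|Y'|>|X|$. The target thus has the records of all sources of type $X'$ and all targets of type $Y'$, and can compute $L(X',Y')$.

Cancelling these terms from $W_U$ leaves $L(X,Y)$. The target searches the recovered lists for its own identifier and outputs the accompanying label. $\square$

### 2.2 A Matching Lower Bound for Every Graph

A general rewiring need not have a small cut between sources and targets. We show that it has a small set of nodes that acts as a cut for a suitable family of pairs.

Given $H\subseteq V$ and a linear order on $V\setminus H$, call a pair $(s,t)\in S\times T$ *separated* if every node of $N[t]\setminus H$ strictly precedes every node of $N[s]\setminus H$.

**Lemma 1.** *There is an absolute constant $c_1>0$ such that every rewiring of budget $k$ has a set $H\subseteq V$ and an order on $V\setminus H$ with at least*
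$$c_1(|H|+1)\,\frac{n^2}{\binom{2k}{k}}$$
*separated pairs.*

*Proof.* A *configuration* is a triple $(S',T',H)$ with $\emptyset\ne S'\subseteq S$, $\emptyset\ne T'\subseteq T$ and $H\subseteq V$. Its *reach* and *value* are
$$r=\max_{s\in S'}|N[s]\setminus H|+\max_{t\in T'}|N[t]\setminus H|,\qquad \Phi=\frac{|S'||T'|}{n^2(|H|+1)\gamma(r)}.$$
Its *mean reach* is defined like $r$, with averages in place of the two maxima. Let $\Phi^*$ be the largest value of any configuration.

**Step 1: from averages to maxima.** We claim that if $(S',T',H)$ has mean reach at most an integer $\bar r$, then
$$\Phi^*\ge\frac1{108}\cdot\frac{|S'||T'|}{n^2(|H|+1)\gamma(\bar r)}. \tag{3}$$
Let $Z=|N[s]\setminus H|$ for a uniform $s\in S'$, and let $\alpha=\lceil\mathbb EZ\rceil$. Then
$$\sum_{i\ge0}\Pr[Z\le\alpha-i]=\mathbb E\max\{\alpha+1-Z,0\}\ge1=\sum_{i\ge0}\frac1{(i+1)(i+2)}.$$
So for some $i\ge0$, at least a fraction $1/((i+1)(i+2))$ of the sources in $S'$ satisfy $|N[s]\setminus H|\le\alpha-i$. Keep only these sources. Do the same for $T'$, with parameters $\beta$ and $j$.

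Since $\alpha+\beta\le\bar r+1$, the new configuration has reach at most $\bar r+1-i-j$. By (2),
$$\gamma(\bar r+1-i-j)\le3(2/3)^{i+j}\gamma(\bar r).$$
Finally, $(3/2)^i\ge(i+1)(i+2)/6$ for all $i\ge0$, by inspection for $i\le3$ and by induction afterwards. This proves (3).

By (1), the configuration $(S,T,\emptyset)$ has mean reach at most $2k+2$. Hence
$$\Phi^*\ge\frac{1}{432\binom{2k}{k}}. \tag{4}$$

**Step 2: an optimal configuration has few shared neighbors.** Fix a configuration $(S',T',H_0)$ of value $\Phi^*$, and let $r$ be its reach. For $v\notin H_0$, put
$$p_v=\frac{|N[v]\cap S'|}{|S'|},\qquad q_v=\frac{|N[v]\cap T'|}{|T'|},\qquad z_v=p_v+q_v.$$
Number these nodes so that $z_1\ge z_2\ge\cdots$, and let $\mu_j=z_1+\dots+z_j$.

Adding the first $j$ nodes to $H_0$ lowers the mean reach by $\mu_j$, to at most $r-\lfloor\mu_j\rfloor$. It multiplies $|H_0|+1$ by at most $j+1$. By (2) and (3),
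$$\Phi^*\ge\frac{(3/2)^{\mu_j-2}}{108(j+1)}\,\Phi^*.$$
It follows that
$$z_j\le\frac{\mu_j}{j}\le\frac{\log_{3/2}(243(j+1))}{j}.$$
The right side is square-summable, so there is an absolute constant $j_0$ with $\sum_{j>j_0}z_j^2\le2$.

Let $H$ consist of $H_0$ and the first $j_0$ nodes, or all of them if there are fewer. For a uniform pair $(s,t)\in S'\times T'$, the probability that $N[s]\setminus H$ meets $N[t]\setminus H$ is at most
$$\sum_{v\notin H}p_vq_v\le\frac14\sum_{j>j_0}z_j^2\le\frac12.$$

**Step 3: a random order.** Order $V\setminus H$ uniformly at random. Suppose that $(s,t)\in S'\times T'$ and that $N[s]\setminus H$ and $N[t]\setminus H$ are disjoint, of sizes $a$ and $b$. Then $a+b\le r$, and the pair is separated with probability $1/\binom{a+b}{a}\ge1/\gamma(r)$. Some order therefore separates at least
$$\frac{|S'||T'|}{2\gamma(r)}=\frac12\Phi^*(|H_0|+1)n^2$$
pairs. The lemma follows from (4) and $|H|+1\le(j_0+1)(|H_0|+1)$. $\square$

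*Proof of Theorem 2(b).* Consider an MPNN with memory $B$ that succeeds with probability at least $1/2$ on a rewiring of budget $k$. Take $H$ and the order from Lemma 1, and let $\rho n^2$ be the number of separated pairs. Since $\binom{2k}{k}\le4^k\le n^{2/3}$, we have $\rho n\ge c_1n^{1/3}$.

Let $m$ be the number of pairs that are both matched and separated. The matching is uniform, so
$$\mathbb Em=\rho n,\qquad \mathbb E[m(m-1)]\le\frac{(\rho n^2)^2}{n(n-1)}.$$
Thus $\operatorname{Var}m\le3\rho n$, and Chebyshev's inequality gives $\Pr[m<\rho n/2]\le12/(\rho n)\le1/4$.

Call the sources of these $m$ pairs *active*. By averaging, we can fix the identifiers and the labels of the inactive sources so that $m\ge\rho n/2$ and the MPNN solves at least a quarter of the $m!$ arrangements of the remaining labels.

We claim that two different solved arrangements give different hidden features on $H$. Suppose not. Some target has different outputs in the two arrangements, so some node outside $H$ has different hidden features. Let $v$ be the first such node in the order.

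Some source $s\in N[v]$ must have different labels in the two arrangements, and so $s$ is active. Its matched target $t$ has different outputs. Hence some $v'\in N[t]$ has different hidden features, and $v'\notin H$ by assumption. But $(s,t)$ is separated and $v\in N[s]\setminus H$, so $v'$ precedes $v$. This contradicts the choice of $v$.

Therefore $2^{B|H|}\ge m!/4$. Since $m\ge c_1n^{1/3}/2$,
$$B|H|\ge m\log(m/e)-2\ge\tfrac14m\log n\ge\frac{c_1}{8}(|H|+1)\frac{n\log n}{\binom{2k}{k}}.\qquad\square$$

Theorem 2 also adds to the observation in [1] that connectivity measures miss the bottleneck. Every rewiring of budget $k$ has a node of degree at most $k$, so its unnormalized Cheeger constant is at most $k$. That of $\mathcal G_{n,k}$ is at least $k/8$ for $k\le2n$ [1, Theorem 3]. Thus $\mathcal G_{n,k}$ is nearly optimal by this measure. Yet in the range of Theorem 2(a), it needs exponentially more memory in $k$ than the best graph, even with positional encodings.

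## 3 Larger Degrees and the Limits of One-Shot Coding

The construction in Section 2.1 has $2^{\Theta(k^2)}$ type pairs and needs them to be evenly populated. This limits $k$, and it is also the reason for assuming a random instance. At larger degrees, a different graph gives a further saving and handles every instance.

**Theorem 3.** *For $\log^2n\le k\le n$, there is a rewiring with all terminal degrees at most $k$, and a two-layer MPNN that solves every instance with memory at most*
$$n\cdot2^{-\frac1{80}\sqrt{\log n\log k}}.$$

*Proof idea.* Types are now strings, and a local node collects the terminals that share a given substring. We XOR the lists of type pairs obtained from one another by swapping source and target symbols along a codeword. A direct sum of short codes has many words, but needs few kinds of local nodes. To handle every instance, we use several independent type assignments and serve at least half of the remaining pairs with one of them at each stage. All stages are computed within the first layer. The full proof is in Appendix A.1.

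For $k=\lfloor n^\varepsilon\rfloor$, the memory is $n^{1-\Omega(\sqrt\varepsilon)}$. By Theorem 1, this is polynomially smaller than the load of any forwarding scheme, for every sufficiently small fixed $\varepsilon>0$.

In both constructions, a target obtains its label from a single XOR, whose other terms it reads directly. We now formalize this property. Fix the identifiers. A *one-shot XOR scheme of load $w$* gives each node $v$ at most $w$ *slots*. A slot is a nonempty set $Z\subseteq N[v]\cap S$ and holds the XOR of the labels in $Z$. It is *plain* if $|Z|=1$. Every matched pair $(s,t)$ must be *served* by a slot $Z\ni s$ at a node of $N[t]$, such that each source in $Z\setminus\{s\}$ has a plain slot at some node of $N[t]$. The slots may depend on all the identifiers, and their descriptions are free.

Let $w^*(n,k)$ be the least $w$ such that some rewiring of budget $k$ admits a one-shot XOR scheme of load $w$ for at least half of the identifier assignments.

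**Theorem 4.** *For $2\le k\le n$, we have $w^*(n,k)\ge n\,2^{-O(\sqrt{\log n\log k})}$. For $\log^2n\le k\le n$,*
$$w^*(n,k)=n\,2^{-\Theta(\sqrt{\log n\log k})}.$$

*Proof idea.* If one slot serves many pairs, then each of their targets sees all the other sources through a few neighbors. Many of these sources therefore share a neighbor. Restricting to them and repeating gives a long sequence of shared neighbors. For a random matching, each new neighbor sharply reduces the number of sources adjacent to the whole sequence, so the sequence must be short. The full proof is in Appendix A.2.

In particular, one-shot XOR schemes cannot save a factor $\Omega\big(\binom{2k}{k}\big)$ once $k$ exceeds a large constant times $\sqrt{\log n\log\log n}$. Within this class, the range of Theorem 2(a) is optimal up to a factor $O(\sqrt{\log\log n})$.

## 4 Conclusion

We determined, up to a constant factor, the memory that two-layer MPNNs need for random Two-Radius instances on the best graph of budget $k\le\frac13\sqrt{\log n}$. No constant budget removes the bottleneck, but its severity decreases exponentially with the budget. Achieving this decrease requires nodes to combine labels, since forwarding gives only a quadratic saving.

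The constructions use positional encodings and unrestricted aggregation, and we do not claim that standard architectures learn them. The restriction to two layers is essential for the lower bounds. With three layers, one can attach groups of about $\sqrt n$ terminals to separate central nodes, and join every source-group node to every target-group node. This solves the problem with $O(n)$ edges and $O(\sqrt n\log n)$ bits per node.

The main question left open is whether the lower bound of Theorem 4 holds for all two-layer MPNNs, or whether more general codes extend the exponential saving to $k=\Theta(\log n)$.

## A Proofs

### A.1 Proof of Theorem 3

Set
$$r=\Big\lfloor\frac{\log k}{13}\Big\rfloor,\qquad g=\Big\lfloor\sqrt{\frac{\log n}{13r}}\Big\rfloor,\qquad R=2^{rg}.$$
For large $n$, both $r$ and $g$ are positive, and $r\ge(\log k)/26$. Hence
$$R^{13g}\le n,\qquad \log R\ge\frac12\sqrt{\frac{r\log n}{13}}\ge\frac1{37}\sqrt{\log n\log k}. \tag{5}$$
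We achieve memory $O(n\log n/\sqrt R)$. By (5), this is below the stated bound for large $n$.

**The code.** There is a linear code $\Gamma_0\subseteq\mathbb F_2^{5r}$ of dimension $r$ whose nonzero words have weight at least $r$. Indeed, by Hoeffding's inequality, a random linear map $\mathbb F_2^r\to\mathbb F_2^{5r}$ sends a given nonzero vector to a word of weight less than $r$ with probability at most $e^{-0.9r}<2^{-r}$.

Let the coordinate set $I$ consist of $g$ blocks of size $5r$ and one spare block $F_0$ of size $r$. Let $\Gamma\subseteq\mathbb F_2^I$ consist of the words that lie in $\Gamma_0$ on each of the $g$ blocks and vanish on $F_0$. Then $|\Gamma|=R$.

For each of the $g$ blocks and each nonzero word of $\Gamma_0$, choose $r$ coordinates from the support of that word in that block. Let $\mathcal F$ consist of these sets and $F_0$. Then $|\mathcal F|\le g2^r$, and the support of every nonzero word of $\Gamma$ contains a member of $\mathcal F$.

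**Types.** A type is a string in $[2^g]^I$. Its restriction to any $F\in\mathcal F$ has $R$ possible values. By (5), the number of ordered type pairs is
$$M=R^{10g+2}\le n/R.$$
Call $(x,y)$ *far* if $x|_F\ne y|_F$ for every $F\in\mathcal F$.

A word $c\in\Gamma$ acts on type pairs by exchanging $x_i$ and $y_i$ at every coordinate $i$ in its support. This is a group action. It preserves the set of coordinates where $x$ and $y$ agree, so it preserves farness. If $c\ne0$ sends $(x,y)$ to $(x',y')$, then
$$x'|_F=y|_F\ \text{ for some }F\in\mathcal F,\qquad y'|_{F_0}=y|_{F_0}. \tag{6}$$
For a far pair, the first equality forces $x'\ne x$. The far pairs thus form at most $M/R$ orbits, each of size $R$.

**The graph.** Take $J=\lceil24\log n/\log R\rceil$ *copies*. In each copy, give every terminal an independent uniform type. For each copy $j$, set $F\in\mathcal F$ and string $z\in[2^g]^F$, create a local node. It is adjacent to the terminals whose type in copy $j$ restricts to $z$ on $F$. Add one global node adjacent to all terminals.

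Every terminal has degree at most
$$1+Jg2^r\le1+25\cdot2^r\log n\le1+25k^{1/13+1/2}\le k.$$
There are at most $kR\le n^2$ local nodes, and each has a $\operatorname{Binomial}(2n,1/R)$ number of neighbors. Since $n/R\ge n^{12/13}$, the Chernoff bound shows that all of them have at most $4n/R$ neighbors, with probability $1-o(1)$.

**Every large matching is spread by some copy.** Let $D\subseteq S\times T$ be a partial matching of size $m\ge n/R$. A type pair is *heavy* for $D$ in copy $j$ if more than $\sqrt R\,m/M$ members of $D$ have that type pair in that copy. At most $M/\sqrt R$ type pairs are heavy. The copy *spreads* $D$ if at most half of the members of $D$ have heavy type pairs.

If a copy fails to spread $D$, then some set of at most $M/\sqrt R$ type pairs contains the type pairs of at least $m/2$ members of $D$. The type pairs of distinct members are independent and uniform. Since $M\le m$ and $R$ is large, a union bound shows that this has probability at most
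$$2^M2^mR^{-m/4}\le R^{-m/8}.$$
All $J$ copies fail with probability at most $n^{-3m}$. There are at most $n^{2m}$ partial matchings of size $m$, and $\sum_{m\ge1}n^{-m}=o(1)$.

We may therefore fix the types so that every partial matching of size at least $n/R$ is spread by some copy, and every local node has at most $4n/R$ neighbors. The name of a terminal now determines all its types.

**The first layer.** As before, terminals keep their records, central nodes keep their names, and local nodes store the records of their neighbors. This takes $O(n\log n/R)$ bits.

The global node starts with the set $D_0$ of all matched pairs. While $|D_i|\ge n/R$, it performs the following stage.

1. It chooses a copy $j_i$ that spreads $D_i$. Let $P_i$ be the set of heavy type pairs, and let $D_{i+1}$ consist of the members of $D_i$ whose type pair in copy $j_i$ lies in $P_i$.
2. For each far pair $(x,y)$, it forms the list $L_i(x,y)$ of the entries $(\iota_s,\ell_s)$, taken over members of $D_i\setminus D_{i+1}$ with this type pair in copy $j_i$. The list is sorted and padded with zeros to length $\lambda_i=\lfloor\sqrt R\,|D_i|/M\rfloor$. It fits by the definition of heaviness.
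3. It stores $j_i$, $\lambda_i$, the $M$-bit indicator of $P_i$, and the XOR of the lists in each far orbit.

Finally, it stores the entries of the fewer than $n/R$ remaining pairs directly.

Since $|D_{i+1}|\le|D_i|/2$, there are at most $\log R+1$ stages. The number of stored XOR entries is at most
$$\sum_i\frac MR\lambda_i\le\sum_i\frac{|D_i|}{\sqrt R}\le\frac{2n}{\sqrt R}.$$
All other stored data take $O(n\log n/R)$ bits. The memory is therefore $O(n\log n/\sqrt R)$.

**The second layer.** Fix a target $t$ and a stage $i$, and let $y$ be the type of $t$ in copy $j_i$. We show that $t$ can recover $L_i(x,y)$ for every $x$ such that $(x,y)$ is far.

Let $(x',y')$ be another pair in the orbit of $(x,y)$. By (6), the local neighbors of $t$ hold the records of all sources of type $x'$ and all targets of type $y'$ in this copy. From the identifiers, $t$ finds the matched pairs among them. From their names and the stored data $j_0,P_0,\dots,j_i,P_i$, it determines which of these pairs belong to $D_i\setminus D_{i+1}$. It can thus compute $L_i(x',y')$. Cancelling all these lists from the stored XOR leaves $L_i(x,y)$.

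Now let $s$ be the source matched to $t$. If $(s,t)$ remains after the last stage, its entry is stored directly. Otherwise $(s,t)\in D_i\setminus D_{i+1}$ for some $i$. If its type pair in copy $j_i$ is far, its entry lies in a recovered list. If not, $s$ and $t$ share a local node. In every case, $t$ finds its identifier together with the correct label. $\square$

### A.2 Proof of Theorem 4

The construction in Appendix A.1 is a one-shot XOR scheme of load $O(n/\sqrt R)$. Each position in an XOR of lists gives at most one slot, and each label stored directly gives a plain slot. This proves the upper bound.

For the lower bound, fix a rewiring of budget $k$ that admits schemes of load $w$ for at least half of the identifier assignments. Put
$$a=32(k+1),\qquad g=\Big\lceil\sqrt{\frac{\log n}{\log a}}\Big\rceil,\qquad\theta=a^{-g},$$
so that $\theta^gn\le1$.

Call a terminal $v$ *light* if $|N[v]|\le a$. By (1), at most $n/16$ terminals are not light. Let $H$ be the set of nodes $v$ with $|N[v]\cap T|>na^{-2g-3}$. Again by (1), $|H|\le a^{2g+4}$. Write $A(v)=N[v]\setminus H$.

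**Most matched pairs are generic.** For a set $E$ of nodes, let $S_E$ be the set of light sources $s$ with $E\subseteq A(s)$. When $S_E\ne\emptyset$, call a node $e$ *popular for $E$* if
$$|S_{E\cup\{e\}}|\ge\theta|S_E|.$$
Since $\sum_e|S_{E\cup\{e\}}|\le a|S_E|$, at most $a^{g+1}$ nodes are popular for $E$.

Call $(s,t)$ *generic* if both terminals are light and no node of $A(t)$ is popular for any $E\subseteq A(s)$ with $|E|\le g$. Every $e\in A(s)$ is popular for $\{e\}$, so a generic pair satisfies $A(s)\cap A(t)=\emptyset$.

For a light source there are at most $a^{g+1}$ such sets $E$, and hence at most $a^{2g+2}$ forbidden nodes. Each lies in $A(t)$ for at most $na^{-2g-3}$ targets $t$. The expected number of matched pairs that are not generic is therefore at most $n/16+n/a\le n/8$.

By Markov's inequality, at least $n/2$ matched pairs are generic with probability at least $3/4$. Fix an identifier assignment with this property that also admits a scheme of load $w$.

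**A slot serves few generic pairs.** Discard the generic matched pairs whose source has a plain slot at a node of $H$. There are at most $|H|w$ of them. Every remaining generic pair $(s,t)$ is served by a slot at a node of $N[s]\cap N[t]\subseteq H$.

Let $Q$ be the set of remaining generic pairs served by one such slot. For distinct $(s,t),(s',t')\in Q$, the source $s'$ has a plain slot at a node of $N[t]$, and this node is outside $H$. Thus
$$A(s')\cap A(t)\ne\emptyset. \tag{7}$$

Let $Q_E$ be the set of pairs in $Q$ whose source lies in $S_E$. Call $E$ *thin* if $E=\emptyset$ or $|S_E|<\theta^{|E|}n$. We show by downward induction on $i$ that every thin set $E$ of size $i\le g$ satisfies
$$|Q_E|\le\sum_{j=0}^{g-i-1}a^j.$$
For $i=g$, we have $|S_E|<\theta^gn\le1$, so $Q_E$ is empty.

For $i<g$, suppose that $Q_E$ contains a pair $(s,t)$. This pair is generic and $E\subseteq A(s)$, so every $e\in A(t)$ satisfies $|S_{E\cup\{e\}}|<\theta|S_E|$. In particular $e\notin E$, and $E\cup\{e\}$ is a thin set of size $i+1$. By (7), every other pair of $Q_E$ lies in $Q_{E\cup\{e\}}$ for one of the at most $a$ nodes $e\in A(t)$. This completes the induction. Taking $E=\emptyset$ gives $|Q|\le a^g$.

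**Counting slots.** The nodes of $H$ have at most $|H|w$ slots in total, so
$$\frac n2\le|H|w(1+a^g)\le2a^{3g+4}w.$$
For $2\le k\le n$,
$$(3g+4)\log a\le3\sqrt{\log n\log a}+7\log a=O\big(\sqrt{\log n\log k}\big).$$
Hence $w\ge n\,2^{-O(\sqrt{\log n\log k})}$. $\square$
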